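# Causal identification for diffusion outcomes under smooth exogenous confounding and delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification theory for continuous-time treatments usually assumes that all confounders are measured. We show that, for diffusion outcomes, conditions on time scales can take the place of this assumption. The outcome and measured covariates form a state process with constant nonsingular volatility. Its drift depends on the current state, the current treatment, and an unmeasured variable. The treatment is a diffusion, or switches among finitely many levels at rates bounded away from zero and infinity. The unmeasured variable may be a whole trajectory and may enter both mechanisms nonlinearly, but it is not affected by the treatment or the state. Suppose that the state drift is Hölder continuous in time with exponent above 1/2, and that the treatment reacts to the state with a positive delay. Under regularity and tail conditions, we prove that the observed law determines the law of the counterfactual trajectory under every bounded static or dynamic regime. No instrument, proxy, or parametric effect model is used. For a scalar state, or under a controllability condition, the joint law of the potential outcomes is also determined, and with it the distribution of individual treatment effects. Identification can fail at every exponent below 1/2, without the delay, or with a hidden mediator.

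## 1 Introduction

Sun and Crawford (2022) study the mean outcome under a deterministic treatment trajectory in continuous time. Their moment conditions rest on two main assumptions. *No information drift* excludes unmeasured confounding. A *causal structural model* makes each subject's treatment effect a function of the observed data, known up to a parameter. The moment conditions hold at the true parameter but need not determine it. The first assumption is usually unverifiable, as they note, and the second excludes unobserved heterogeneity of effects.

Some form of unconfoundedness also underlies the frameworks of Lok (2008), Røysland (2011), Rytgaard et al. (2022), Ying (2022), and Ryalen et al. (2026). Work that allows unmeasured confounding adds other structure. Pennig et al. (2026) use an instrumental process, and Zhu and Zhou (2026) a parametric Bayesian model. Abbring and van den Berg (2003) obtain identification from the timing of events alone, in mixed proportional hazards models with time-constant frailties. Nonseparable panel models commonly assume time homogeneity (Chernozhukov et al., 2013, 2026), and distributions of individual effects are identified in linear random-coefficient panels (Arellano and Bonhomme, 2012).

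The idea that a smooth confounder can be separated from a rough exposure comes from environmental and spatial statistics (Paciorek, 2010). Datta and Stein (2025) give sharp smoothness conditions for estimating the slope in a linear regression between Gaussian fields. Their work and that of Abbring and van den Berg are the closest in spirit to ours.

In this paper we drop both assumptions of Sun and Crawford, and obtain point identification of entire counterfactual laws in a nonlinear model with treatment–covariate feedback. Each subject has its own unknown, time-varying dynamics, and treatment may be selected on those dynamics. Besides regularity and noise conditions, we require three things:

- the unmeasured confounder is exogenous, and the state drift has no memory beyond the measured state;
- the state drift varies more smoothly in time than Brownian motion;
- feedback from the state to the treatment is delayed.

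Theorem 1 identifies the counterfactual law under each bounded regime. Theorem 2 identifies joint laws across treatment plans, for a scalar state or under a controllability condition. Proposition 1 gives counterexamples when the conditions are relaxed. To our knowledge, neither theorem has been available for a nonparametric model with time-varying unmeasured confounding and no auxiliary variables. Our model does not contain that of Sun and Crawford, who allow general càdlàg outcomes.

### 1.1 Setting and notation

The study period is $[0,T]$. We observe $O=(W,X)$, where $W$ is the treatment and the *state* $X=(Y,Z)\in\mathbb R^p$ contains the outcome and covariates. Write $\bar O_s$ for the path stopped at time $\max(s,0)$.

An unmeasured variable $U$ takes values in a standard Borel space $\mathcal U$. We call a value $u$ of $U$ a *type*. The state satisfies
$$dX_t=b(t,W_t,X_t;U)\,dt+dB_t. \tag{1}$$
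The treatment is of one of two kinds.

- **(D) Diffusion.** $W_t\in\mathbb R^q$ and $dW_t=a(t,W_t,\bar O_{t-\delta};U)\,dt+dB'_t$.
- **(S) Switching.** $W_t\in\{0,\dots,m\}$ jumps from $v$ to $v'\ne v$ at rate $\lambda_{vv'}(t,\bar O_{t-\delta};U)$. The jumps are generated by thinning Poisson random measures.

Here $B,B'$ are standard Brownian motions, and all coefficients are jointly measurable. Unknown constant nonsingular volatility matrices reduce to this case: quadratic variation reveals the noise covariances, and a linear change of variables removes them.

A *plan* is a bounded measurable treatment path $w$. As in Example 2 of Sun and Crawford and in Hansen and Sokol (2014), the potential outcome $X^w$ solves (1) with $w$ in place of $W$ and the same $(U,X_0,B)$. A *dynamic regime* is a bounded, progressively measurable rule $w_t=d_t(X)$. The law of $X^d$ is that of the resulting weak solution of (1), given by Girsanov's theorem.

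### 1.2 Informal motivation

In discrete time no such result is possible. Let $U=\pm1$ with equal probabilities, $\mathbb P(W=1\mid U)=1/2+U/4$, and $Y=U+\varepsilon$. The treatment has no effect, yet a randomized experiment with a real effect gives the same data. Smoothness in time is no restriction on a finite grid.

In continuous time, some subjects visit several states and treatment levels before a smooth confounder has had time to change. Comparing the likelihoods of such paths reveals the joint distribution of many features of the random drift $b(\cdot\,;U)$.

These features determine the drift only up to a Doob transform, $b\mapsto b+\nabla\log h$. They are integrated forms of the *reciprocal characteristics* of a diffusion (Krener, 1988; Clark, 1991; Léonard et al., 2014). A Doob transform changes the counterfactual law, so the features alone do not answer the causal question.

The main step resolves this ambiguity. Without instantaneous feedback, the same $h$ must work at every treatment level. It is then an eigenfunction of each operator
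$$\{b(t,v,x)-b(t,0,x)\}\cdot\nabla .$$
Backward uniqueness for parabolic equations lets us sort the population by eigenvalue. Within each such group, we can transfer the likelihood from the treatment received to any other plan. Delayed feedback is then removed by a backward induction over time windows.

## 2 Examples

### 2.1 Example 1: A continuous dose

Let
$$dW_t=f_1(t,W_t,X_{(t-\delta)\vee0},U_t)\,dt+dB'_t,\qquad dX_t=f_2(t,W_t,X_t,U_t)\,dt+dB_t .$$
The unknown functions $f_1,f_2$ have bounded continuous derivatives. For some matrix $K$, the function $f_2(t,0,x,y)-Kx$ is bounded whenever $y$ stays bounded. The confounder $(U_t)$ is a Gaussian process of unknown finite dimension, with paths that are Hölder of some order above $1/2$. Random intercepts, integrated Ornstein–Uhlenbeck processes, and fractional Brownian motions with Hurst index above $1/2$ are allowed.

### 2.2 Example 2: An on–off treatment selected on its benefit

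Let $W_t\in\{0,1\}$ and
$$dY_t=(-KY_t+\Theta_tW_t+G_t)\,dt+dB_t .$$
Here $K$ is a bounded random variable and $\Theta,G$ are Gaussian processes with smooth paths. All three are unmeasured and may be dependent. The switching rates are Lipschitz functions of $(Y_{(t-\delta)\vee0},\Theta_t,G_t,K)$, bounded away from zero and infinity. Thus subjects may take the treatment when they are sickest, or when it helps them most.

The individual effect
$$Y^w_T-Y^0_T=\int_0^Te^{-K(T-s)}\Theta_sw_s\,ds$$
is in general not a function of the observed data. Theorem 2 nevertheless identifies its distribution.

## 3 Definition of identification

A data generating process (DGP) consists of $\mathcal U$, the law of $(U,O_0)$, the delay, and the coefficients. Fix the state dimension and the treatment space, and let $\mathcal M$ be the class of all DGPs satisfying Assumptions 1–3 below. The latent space and the constants in the assumptions may differ between members of $\mathcal M$.

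**Definition 1.** A quantity is *point-identified* at a DGP in $\mathcal M$ if it has the same value under every DGP in $\mathcal M$ with the same law of $O$.

## 4 Identification assumptions

Call a field $f(t,z)$ *$(\alpha,L,N)$-regular* if $\nabla_zf$ exists, is jointly continuous, and
$$|\nabla_zf|\le L,\qquad |f(t,0)|\le N,\qquad |f(t,z)-f(s,z)|\le N(1+|z|)|t-s|^\alpha .$$
It is *piecewise* regular if it has a regular extension to each closed interval between finitely many *break times*.

**Assumption 1 (Exogenous Confounding).** The system has the form in Section 1.1. The pair $(U,O_0)$, the state noise $B$, and the treatment noise are mutually independent.

The initial values may depend on $U$ in any way. Equation (1) requires every variable that carries the effect of past treatment to be part of $X$.

**Assumption 2 (Smooth Confounding).** There are $\alpha\in(1/2,1]$, $L<\infty$, and a measurable $N:\mathcal U\to[1,\infty)$ with $\mathbb Ee^{\epsilon N(U)^2}<\infty$ for some $\epsilon>0$, such that for every $u$:

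1. $b(\cdot\,;u)$ is $(\alpha,L,N(u))$-regular, in $z=(v,x)$ in case (D), and in $z=x$ for each $v$ in case (S);
2. $b(t,0,x;u)-K_tx$ is bounded for some continuous matrix function $K_t$. The matrix function and the bound may depend on $u$.

A *history* is a path of $O$ whose diffusion components are Hölder of every order below $1/2$, and whose switching component, if any, has finitely many jumps.

**Assumption 3 (Delayed Feedback).** We have $\delta>0$. For every history $\bar o$ and every $\alpha'\in(0,1/2)$, there are $\kappa<\infty$ and a finite set of break times, both independent of $u$, such that:

- in case (D), $(t,v)\mapsto a(t,v,\bar o_{t-\delta};u)$ is piecewise $(\alpha',L,\kappa N(u))$-regular;
- in case (S), each $t\mapsto\lambda_{vv'}(t,\bar o_{t-\delta};u)$ takes values in $[1/L,L]$ and is piecewise $\alpha'$-Hölder with constant $\kappa N(u)$.

The delay may be arbitrarily short and need not be known. The treatment may react to $U$ without delay. The system has a unique solution, constructed on successive intervals of length $\delta$. Both examples satisfy the assumptions; the tail condition follows from Fernique's theorem.

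For joint laws we need one more notion. Write
$$e(t,v,x)=b(t,v,x)-b(t,0,x)$$
for the instantaneous effect of level $v$ on a given type.

**Definition 2.** A type is *inert* if $e\equiv0$. It is *responsive* if there are subspaces $\{0\}=R_0\subset\dots\subset R_k=\mathbb R^p$ and a nonempty open set of points $(t,x)$ on which
$$R_{j+1}\subset \operatorname{span}_v e(t,v,x)+R_j+\nabla_xb(t,0,x)R_j,\qquad 0\le j<k .$$

When $p=1$, every type is inert or responsive. A type with drift $Kx+\Theta v+G_t$ is responsive if the constant matrices $(K,\Theta)$ satisfy Kalman's rank condition.

## 5 Identification results

### 5.1 Main results

**Theorem 1 (Counterfactual laws).** Under Assumptions 1–3, the law of $(O_0,X^w)$ is point-identified for every plan $w$. So is the law of $(O_0,X^d)$ for every dynamic regime $d$.

In particular, $\mathbb E[Y^w_T]$ is point-identified whenever it exists.

**Theorem 2 (Joint laws).** Under Assumptions 1–3, suppose that $U$ is almost surely inert or responsive under the true DGP. This always holds if $p=1$. Then the joint law of $(O_0,X^{w_1},\dots,X^{w_k})$ is point-identified for any plans $w_1,\dots,w_k$.

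In particular, the distribution of $Y^w_T-Y^0_T$ and the probability of benefit are point-identified. The extra condition is not imposed on competing DGPs.

**Proposition 1 (Limits of identification).** In case (D) with $p=q=1$, $\mathbb E[Y_T^w]$ can fail to be point-identified after any one of the following changes to $\mathcal M$:

(a) the exponent in Assumption 2 is replaced by any $\alpha\in(0,1/2)$;

(b) $\delta=0$ is allowed;

(c) $b$ may also depend on a weighted integral of past treatment.

Moreover:

(d) in case (S) with $p=2$, Theorem 2 is false without its condition on the types.

Proposition 1 is proved in Appendix A.

### 5.2 Identification without feedback

In this subsection the initial value $(w_0,x_0)$ is fixed, and $a$ or $\lambda$ does not depend on the history. The coefficients satisfy the bounds in Assumptions 2 and 3, with $\kappa$ absorbed into $N$, common break times, and a fixed $\alpha'\in(1-\alpha,1/2)$.

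Let $P_u$ be the law of $O$ and $Q^w_u$ the law of $X^w$ for type $u$. A signed measure $\nu$ on $\mathcal U$ is *admissible* if $\int e^{\epsilon N^2}d|\nu|<\infty$ for some $\epsilon>0$. Constants $C$ never depend on the integration variable $u$.

**Proposition 2.** Let $\mu,\mu'$ be admissible probability measures with $\int P_u\,d\mu=\int P_u\,d\mu'$.

(i) For every plan $w$, $\int Q_u^w\,d\mu=\int Q_u^w\,d\mu'$.

(ii) If $\mu$-almost every type is inert or responsive, then $(X^{w_1},\dots,X^{w_k})$ has the same law under $\mu$ and $\mu'$ for any plans $w_1,\dots,w_k$.

A *test path* is a pair $(w,x)$ starting at $(w_0,x_0)$, with $x$ continuous and piecewise linear. In case (D), $w$ is also continuous and piecewise linear. In case (S), $w$ is a step function with finitely many jumps in $(0,T)$, none at a break time.

Put $V_b=\frac12(|b|^2+\operatorname{div}_xb)$ and $V_a=\frac12(|a|^2+\operatorname{div}_va)$. Define
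$$S_b(w,x)=\int_0^Tb(t,w_t,x_t)\cdot dx_t-\int_0^TV_b(t,w_t,x_t)\,dt,$$
$$\ell_u(w)=\begin{cases}\exp\left\{\int_0^Ta(t,w_t)\cdot dw_t-\int_0^TV_a(t,w_t)\,dt\right\}&\text{(D)},\\[4pt] \prod_{t:\,w_{t-}\ne w_t}\lambda_{w_{t-}w_t}(t)\,\exp\left\{-\int_0^T\sum_{v\ne w_t}\lambda_{w_tv}(t)\,dt\right\}&\text{(S)},\end{cases}$$
where the coefficients are those of type $u$. Set $J_u(w,x)=\ell_u(w)e^{S_b(w,x)}$. Since $V_a,V_b\ge-C$, we have $J_u\le e^{CN}$, uniformly over paths of bounded length.

Call an admissible $\nu$ *null* if $\int J_u(w,x)\,d\nu=0$ for every test path. The next three lemmas are proved in Appendix A.

**Lemma 1.** If $\nu$ is admissible and $\int P_u\,d\nu=0$, then $\nu$ is null.

**Lemma 2.** If $\rho$ is a finite signed measure and $\int\ell_u(w)\,d\rho=0$ for every test path $w$, then $\rho(\mathcal U)=0$.

**Lemma 3.** Let $f(t,x)=K_tx+g(t,x)$, with $K$ and $g$ continuous and $g$ bounded. Suppose $H\in C^{1,2}([0,T]\times\mathbb R^p)$ satisfies
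$$\partial_tH+\tfrac12\Delta H+f\cdot\nabla H=0,\qquad |H|+|\nabla H|+|\nabla^2H|\le Ce^{C|x|^2}.$$
If $H(t,\cdot)=0$ for one $t$, then $H\equiv0$.

We also use a standard fact about moments.

**(M)** Let $G$ be a finite-dimensional vector with $\int e^{\epsilon|G|}d|\rho|<\infty$. If every polynomial in $G$ has $\rho$-integral zero, then so does every bounded measurable function of $G$.

Indeed, the Fourier transform of the image measure is analytic in a strip, and all its derivatives vanish at zero. A monotone class argument extends (M) to countably many coordinates.

*Proof of Proposition 2.*

**(1) Null measures can be multiplied by invariants of the drift.** For each type, put $\phi(t,v,x)=\int_0^1b(t,v,sx)\cdot x\,ds$. Its *invariants* are the values of $e$ and of
$$\omega_{ij}(t,x)=\partial_ib_j(t,0,x)-\partial_jb_i(t,0,x),$$
$$\Gamma(t,v,x)=\phi(t,v,x)-\phi(0,v,x)+\int_0^t\{V_b(s,v,x)-V_b(s,v,0)\}\,ds .$$
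These functions are continuous and locally bounded by $CN^2$. Let $\Xi(u)$ list their values on a countable dense set. We claim that
$$\nu\text{ null}\ \Longrightarrow\ F(\Xi)\,\nu\text{ null, for every bounded measurable }F. \tag{2}$$

*Instantaneous moves.* At finitely many times $t\in(0,T)$ that are not break times, allow a path to make finitely many instantaneous moves, each changing only the state or only the treatment.

- A state move along a segment, at treatment level $v$, contributes the factor $\exp\int b(t,v,\cdot)\cdot dx$ to $J_u$.
- A treatment move contributes $\exp\int a(t,\cdot)\cdot dw$ in case (D), and $\lambda_{vv'}(t)$ in case (S). This factor does not depend on the state.

The resulting $J_u$ is the limit of its values on test paths that make these moves in vanishing time. By dominated convergence, it integrates to zero against every null measure.

*Tours.* A *tour* at time $t$ is a sequence of treatment moves that visits both $0$ and a chosen level $v$, and returns to $w_t$. In case (D) we use $w_t\to0\to v\to0\to w_t$, whose total factor is $\Lambda_u(t)=1$. In case (S) we go once around the cycle $0\to1\to\dots\to m\to0$, starting from $w_t$. Its factor
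$$\Lambda_u(t)=\lambda_{01}(t)\lambda_{12}(t)\cdots\lambda_{m0}(t)$$
does not depend on the starting level.

Inserting $k$ tours shows that $\Lambda(t)^k\nu$ is null; paths with a jump at $t$ are covered by continuity in the jump time. Since $\Lambda(t)$ lies in a compact subset of $(0,\infty)$, polynomial approximation shows that $\Lambda(t)^{-1}\nu$ is null. We may therefore insert a tour and omit its factor.

Fix a test path, and write $J$ for its value of $J_u$. We show that $\int JG\,d\nu=0$ for each invariant $G$. By continuity it suffices to use times other than $0$, $T$, the break times, and the jump times of the path.

*The invariant $e$.* Move the state to a point $x$ and start a tour. When the tour first reaches one of the levels $0,v$, move the state by $\eta r$, for a unit vector $r$. Move it back when the tour reaches the other level. Finish the tour and return the state to $x_t$. This multiplies $J$ by
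$$\exp\{\pm\eta\, e(t,v,x)\cdot r+o(\eta)\}.$$
The sign does not depend on $u$, and the exponent is bounded by $CN\eta$. Subtract $J$, divide by $\eta$, and use dominated convergence.

*The invariant $\omega$.* While a tour is at level $0$, move the state to $x$, around a square of side $\eta$ in the $(i,j)$ plane, and back. By Green's theorem the factor is $\exp\{\eta^2\omega_{ij}(t,x)+o(\eta^2)\}$, with exponent bounded by $C\eta^2$. Subtract $J$ and divide by $\eta^2$.

*The invariant $\Gamma$.* Take $[t_1,t_2]$ free of the excluded times, and divide it into intervals $I=[s,s+\eta]$. For each $I$, form two modifications of the test path.

In the first, at time $s$ move the state to $0$ and follow a tour as far as $v$. Stay at $(v,0)$ during $I$. At time $s+\eta$ finish the tour, ending at $w_{s+\eta}$, and move the state to $x_{s+\eta}$. The value of $J_u$ on this path is $\Lambda(s)Je^{A_I}$, where regularity of the coefficients gives
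$$|A_I|\le C(N\eta^{\alpha'}+N^2\eta).$$

The second modification also moves the state from $0$ to $x$ at the start of the stay, and back at its end. This contributes a further factor $e^{D_I}$, where
$$D_I=\Gamma(s,v,x)-\Gamma(s+\eta,v,x),\qquad |D_I|\le C(N\eta^\alpha+N^2\eta).$$

Omitting the tour factors, subtracting, and summing gives
$$\int J\sum_Ie^{A_I}(e^{D_I}-1)\,d\nu=0 .$$
Since $|e^A(e^D-1)-D|\le|D|(|A|+|D|)e^{|A|+|D|}$, the sum differs from $\sum_ID_I=\Gamma(t_1,v,x)-\Gamma(t_2,v,x)$ by at most
$$CN^4\,\eta^{\alpha+\alpha'-1}\,e^{CN+CN^2\eta}.$$
Now $\alpha+\alpha'>1$ and $\nu$ is admissible, so the integrated error tends to zero. Thus $t\mapsto\int J\,\Gamma(t,v,x)\,d\nu$ is constant between excluded times. It is continuous and vanishes at $0$, so it vanishes everywhere.

We have shown that $G\nu$ is null for each invariant $G$; it is admissible because $|G|\le CN^2$. Iterating, the same holds for every polynomial in the invariants. Applying (M) to $J\nu$ proves (2).

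**(2) Types with equal invariants are Doob transforms of each other.** Fix a reference type with drift $\bar b$ and potential outcome laws $\bar Q^w$. Constants may now depend on this type. Let $u$ have the same invariants.

Equality of $e$ and $\omega$ gives $b-\bar b=\nabla\psi$, where $\psi=\phi-\bar\phi$ does not depend on $v$ and $\psi(t,0)=0$. Equality of $\Gamma$ then shows that $\psi\in C^{1,2}$ and
$$\partial_t\psi+\bar b(t,v,x)\cdot\nabla\psi+\tfrac12|\nabla\psi|^2+\tfrac12\Delta\psi=k(t,v), \tag{3}$$
where $k(t,v)=(V_b-V_{\bar b})(t,v,0)$. Define
$$h_u(t,x)=\exp\Big\{\psi(t,x)-\psi(0,x_0)-\int_0^tk(s,0)\,ds\Big\},$$
$$c_u(t,v)=k(t,v)-k(t,0),\qquad c_u[w]=\int_0^Tc_u(t,w_t)\,dt .$$
Equation (3) at $v=0$, and its difference between levels $v$ and $0$, give
$$\big(\partial_t+\tfrac12\Delta+\bar b(t,0,x)\cdot\nabla\big)h_u=0,\qquad e(t,v,x)\cdot\nabla h_u=c_u(t,v)\,h_u. \tag{4}$$
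The field $e$ is common to all these types.

The chain rule and (3) give the first identity below, for test paths. Itô's formula, (3), and Girsanov's theorem for drifts of linear growth give the second, for plans:
$$J_u(w,x)=\ell_u(w)\,e^{S_{\bar b}(w,x)}\,h_u(T,x_T)\,e^{-c_u[w]},\qquad \frac{dQ_u^w}{d\bar Q^w}=h_u(T,X_T)\,e^{-c_u[w]}. \tag{5}$$

We have $|\nabla\psi|\le C(N+|x|)$, $|\nabla^2\psi|\le C$, and $k(t,0)\ge-C$. Hence, for every $\epsilon>0$,
$$h_u+|\nabla h_u|+|\nabla^2h_u|\le C_\epsilon e^{\epsilon N^2+C_\epsilon|x|^2}. \tag{6}$$
Evaluating the second equation of (4) at $x=0$ gives $|c_u(t,v)|\le CN$ for bounded $v$.

**(3) Eigenvalues can be separated.** Let $\rho$ be an admissible signed measure on the types of Step 2. We claim that, for every bounded measurable $F$,
$$\int h_u(T,\cdot)\,d\rho=0\ \Longrightarrow\ \int h_u(T,\cdot)\,F(c_u)\,d\rho=0. \tag{7}$$

By (4) and (6), $H=\int h_u\,d\rho$ satisfies the conditions of Lemma 3, so $H\equiv0$. Fix $(t,v)$ and apply $e(t,v,\cdot)\cdot\nabla$ to $H(t,\cdot)$. By (4),
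$$\int h_u(t,\cdot)\,c_u(t,v)\,d\rho=0 .$$
The function $(s,x)\mapsto\int h_u(s,x)\,c_u(t,v)\,d\rho$ also satisfies the conditions of Lemma 3. It vanishes at $s=t$, hence at $s=T$.

So the admissible measure $c(t,v)\rho$ again satisfies the hypothesis of (7). Iteration gives (7) for polynomials in finitely many values of $c_u$, and (M) proves the claim.

**(4) Proof of (i).** By Lemma 1, $\nu=\mu-\mu'$ is null. Disintegrate $\mu+\mu'$ along $\Xi$. This writes
$$\mu=\int\mu_\xi\,\pi(d\xi),\qquad \mu'=\int\mu'_\xi\,\pi(d\xi),$$
with finite measures $\mu_\xi,\mu'_\xi$ carried by $\{\Xi=\xi\}$ and admissible for $\pi$-almost every $\xi$.

Apply (2) to a countable family of test paths with dense vertices and jump times, and pass to all test paths by dominated convergence. It follows that $\nu_\xi=\mu_\xi-\mu'_\xi$ is null for almost every $\xi$. Fix such a $\xi$, and a reference type with $\Xi=\xi$.

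The endpoint $x_T$ of a test path is arbitrary. By (5), for each test path $w$, the admissible measure $\rho=\ell(w)e^{-c[w]}\nu_\xi$ satisfies the hypothesis of (7).

Let $w^*$ be any plan, and take $F(c)=e^{c[w]-c[w^*]}$. This is allowed by truncation, since $F\le e^{CN}$. We obtain
$$\int\ell_u(w)\,h_u(T,x)\,e^{-c_u[w^*]}\,d\nu_\xi=0\quad\text{for all test paths }w\text{ and all }x\in\mathbb R^p .$$
Lemma 2 removes the treatment mechanism:
$$\int h_u(T,x)\,e^{-c_u[w^*]}\,d\nu_\xi=0\quad\text{for all }x. \tag{8}$$
By (5), $\int Q_u^{w^*}d\nu_\xi=0$. This conclusion does not involve the reference type, and integrating it over $\xi$ proves (i).

**(5) Proof of (ii).** Fix $\xi$ as before. If its common field $e$ vanishes, all potential outcomes of a subject coincide, and Step 4 gives their law.

Otherwise we may assume that $\mu_\xi$ is carried by a Borel set of responsive types. Take $w^*=0$ in (8), apply (7), and integrate against $\bar Q^0$. This shows that $c_u$ has the same distribution under $\mu_\xi$ and $\mu'_\xi$.

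Suppose that $u$ is responsive, $\Xi(u')=\Xi(u)=\xi$, and $c_{u'}=c_u$. We show that the two types have the same state drift. By (4), the ratio $g=h_{u'}/h_u$ satisfies
$$\partial_tg+\tfrac12\Delta g+b(t,0,x;u)\cdot\nabla g=0,\qquad e(t,v,x)\cdot\nabla g=0 .$$

Assume that $\nabla g\perp R_j$ on the open set of Definition 2. Then $g$ and its derivatives are locally invariant under translations along $R_j$. Compare the first equation at $x$ and at $x+\eta r$, with $r\in R_j$, and let $\eta\to0$. This gives $\nabla g\perp\nabla_xb(t,0,x;u)\,r$. Hence $\nabla g\perp R_{j+1}$.

By induction $\nabla g=0$ on the open set, and then $\partial_tg=0$ there. So $g$ equals a constant $g_0$ on a small cylinder.

We now use unique continuation (Saut and Scheurer, 1987). If $f$ is locally bounded and a classical solution of $\partial_tH+\frac12\Delta H+f\cdot\nabla H=0$ vanishes on an open cylinder $I\times D$, then it vanishes on $I\times\mathbb R^p$. Apply this to $H=h_{u'}-g_0h_u$. Lemma 3 then gives $H\equiv0$. Therefore $\nabla\log h_{u'}=\nabla\log h_u$, and the drifts agree.

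Since $c_u$ has the same distribution under both measures, $\mu'_\xi$-almost every type shares its $c_u$ with a responsive type. Thus $c_u$ determines $b(\cdot\,;u)$ on a Borel set carrying $\mu_\xi+\mu'_\xi$. By Blackwell's theorem, a Borel map on a standard Borel space that is constant on the level sets of another Borel map is a measurable function of it.

Hence $b$ has the same distribution under $\mu_\xi$ and $\mu'_\xi$. The potential outcomes are measurable functions of $(b,B)$, so their joint distributions agree. Integrate over $\xi$. ∎

### 5.3 Removing delayed feedback

*Proof of Theorems 1 and 2.* Take two DGPs in $\mathcal M$ with the same law of $O$. Work on the disjoint union of their latent spaces, with the smaller $\alpha$, the smaller $\delta$, and the larger $L$.

For $s\in[0,T]$, let the *$s$-system* use the original treatment mechanism before time $s$. From time $s$ onward it uses $a=0$ in case (D), and unit rates in case (S). The $T$-system is the observed system, so its law is the same in both DGPs.

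Suppose that the law of $O$ in the $s$-system is the same in both DGPs, and put $r=\max(s-\delta,0)$. Condition on $\bar O_r=\bar o$. For almost every $\bar o$, the two conditional laws $\mu_{\bar o},\mu'_{\bar o}$ of $U$ are admissible.

On $[r,s]$, the delayed history is determined by $\bar o$. After $s$, the treatment ignores the history. The $s$-system on $[r,T]$ therefore has no feedback. It satisfies the conditions of Section 5.2, with $s$ as an additional break time. Proposition 2(i), applied on $[r,T]$, gives
$$\int Q_u^w\,d\mu_{\bar o}=\int Q_u^w\,d\mu'_{\bar o}\quad\text{for every plan }w\text{ on }[r,T]. \tag{9}$$

In the $r$-system, $(U,\bar O_r)$ has the same law as in the $s$-system. Given $\bar O_r$, the later treatment is a Brownian motion or a unit-rate Markov chain, independent of $(U,B)$. Its paths are plans. By (9), the law of $O$ in the $r$-system is the same in both DGPs.

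After finitely many steps $r=0$. Then (9) is Theorem 1 for plans, and Proposition 2(ii) at this last step is Theorem 2.

It remains to treat dynamic regimes. Condition on $O_0$. Suppose first that $d$ takes finitely many values and changes only on a fixed finite grid. On the event $\{d(X)=w\}$, its Girsanov density equals that of the plan $w$. Hence
$$\mathbb P(X^d\in A\mid O_0)=\sum_w\mathbb P\big(X^w\in A,\ d(X^w)=w\mid O_0\big),$$
which is identified.

A general $d$ is a limit, in Lebesgue $\otimes$ Wiener measure, of uniformly bounded regimes of this kind. For each type, the corresponding Girsanov densities converge in probability. They and their limit have mean one, so they converge in $L^1$. Bounded convergence over the types finishes the proof. ∎

## 6 Discussion

Under Assumptions 1–3, a population of observed trajectories determines counterfactual laws even when treatment depends on unmeasured prognosis and unmeasured benefit. The assumptions require their own substantive justification. An investigator must argue that unmeasured causes change smoothly and do not respond to treatment, that the measured state carries all effects of past treatment, and that treatment decisions take time. Theorem 2 also relies on the structural reading of (1), in which a subject has the same additive noise under every plan.

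The results concern identification only. The proof uses rare, rapidly moving trajectories, and we expect nonparametric estimation to be severely ill-posed. We have not derived rates. The theorems do show that the counterfactual laws in a correctly specified parametric submodel of $\mathcal M$ do not owe their identification to its parametric form.

Several cases remain open: (1) the boundary exponent $\alpha=1/2$; (2) state-dependent or degenerate volatility; and (3) treatments that can be started only once. In particular, Examples 2 and 3 of Sun and Crawford lie outside $\mathcal M$ as stated there. The first has a single noise source for the outcome and covariate, and the second has time-to-event variables.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We derive a form of the Onsager–Machlup limit (Ikeda and Watanabe, 1989, Section VI.9), with a bound that can be integrated over types.

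Let $d\mathsf Z_t=f(t,\mathsf Z_t)\,dt+dB_t$ in $\mathbb R^k$, where $f$ is piecewise $(\alpha',L,N)$-regular. Let $z$ be continuous and piecewise linear with $z_0=\mathsf Z_0$, and put $y=\mathsf Z-z$. The bounded functional
$$\varrho_n=\exp\Big\{\frac{knT}2-\frac n2|y_T|^2-\frac{n^2}2\int_0^T|y_t|^2dt\Big\}$$
is the density, relative to Wiener measure, of the law of $dy=-ny\,dt+d\tilde B$. Write $\mathbb E_n$ for expectation under that law.

Put $F_t=f(t,z_t)-\dot z_t$ and $r_t=f(t,z_t+y_t)-f(t,z_t)$, so that $|r_t|\le L|y_t|$. Girsanov's theorem gives $\mathbb E\varrho_n=\mathbb E_ne^{\Theta}$, where
$$\Theta=\int F\cdot dy+\int r\cdot d\tilde B-n\int r\cdot y\,dt-\frac12\int|F+r|^2dt .$$

The first term is centered Gaussian, with variance
$$\int_0^T\Big|F_s-n\int_s^Te^{-n(t-s)}F_t\,dt\Big|^2ds\le\epsilon_nN^2,\qquad\epsilon_n\to0 .$$
Here $\epsilon_n$ does not depend on the type, because $F/N$ is uniformly bounded and uniformly piecewise Hölder.

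For $c>0$ and $n\ge2c$, Itô's formula shows that
$$\exp\Big\{c|y_t|^2+cn\int_0^t|y_s|^2ds-ckt\Big\}$$
is a supermartingale. Thus $\mathbb E_n\exp\{cn\int|y|^2\}\le e^{ckT}$. By Cauchy–Schwarz,
$$\mathbb E_ne^{6\int r\cdot d\tilde B}\le\big(\mathbb E_ne^{72\int|r|^2}\big)^{1/2}\le C$$
for large $n$. Dropping the last term of $\Theta$ and using Hölder's inequality gives
$$\mathbb E_ne^{2\Theta}\le Ce^{6\epsilon_nN^2}, \tag{10}$$
for all $n$ above a threshold independent of the type.

For a fixed type, $\sup_t|y_t|\to0$ in probability. Also $r_t=\nabla f(t,z_t)y_t+o(|y_t|)$ uniformly in $t$, and $n\int|y|^2$ is bounded in probability. The Gaussian quadratic form $n\int y\cdot\nabla f(t,z_t)y\,dt$ has mean tending to $\frac12\int\operatorname{div}f(t,z_t)\,dt$ and variance $O(1/n)$. Therefore
$$\Theta\to-\tfrac12\int|F|^2dt-\tfrac12\int\operatorname{div}f\,dt$$
in probability. By (10),
$$\mathbb E\varrho_n\to e^{-\frac12\int|\dot z|^2}\exp\Big\{\int f\cdot dz-\frac12\int(|f|^2+\operatorname{div}f)\,dt\Big\}.$$
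Again by (10), this limit can be integrated against any admissible measure.

In case (D), apply this with $f=(a,b)$. The functional $\varrho_n$ does not depend on $u$, so $\int\mathbb E_u\varrho_n\,d\nu=0$. In the limit, $\int J_u\,d\nu=0$.

In case (S), $\ell_u(w)$ is the density of $W$ relative to counting measure on level sequences and Lebesgue measure on jump times. Hence $\int\ell_u(w)Q_u^w\,d\nu=0$ for almost every $w$. For such $w$, apply the limit with $f(t,x)=b(t,w_t,x)$ and the measure $\ell(w)\nu$. Continuity in the jump times extends the result to all test paths. ∎

### A.2 Proof of Lemma 2

In case (S), integrate the density $\ell_u(w)$ over $w$.

In case (D), let $w$ be the linear interpolation of a Brownian motion started at $w_0$, on a grid that contains the break times. By Fubini's theorem, it suffices to show that $\mathbb E\ell_u(w)$ is bounded uniformly in $u$ and tends to $1$ as the mesh tends to zero.

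Let $I_j=[t_j,t_{j+1}]$ have length $\eta_j$. Let $\theta_j$ be the slope of $w$ on $I_j$, and $\bar a_j$ the average of $a(t,w_t)$ over $I_j$. The product of $\ell_u(w)$ and the density of the slopes is
$$\prod_j\Big(\frac{\eta_j}{2\pi}\Big)^{q/2}\exp\Big\{-\frac{\eta_j}2|\theta_j-\bar a_j|^2-\frac12\int_{I_j}\big(|a-\bar a_j|^2+\operatorname{div}a\big)dt\Big\}.$$

Given the earlier slopes, the derivative of $\bar a_j$ with respect to $\theta_j$ is
$$M_j=\eta_j^{-1}\int_{I_j}(t-t_j)\nabla a(t,w_t)\,dt,\qquad |M_j|\le L\eta_j/2 .$$
If the mesh is below $1/L$, the triangular map $(\theta_j)\mapsto(\theta_j-\bar a_j)$ is therefore a diffeomorphism. Changing variables gives
$$\mathbb E\ell_u(w)=\tilde{\mathbb E}\prod_j\det(I-M_j)^{-1}\exp\Big\{-\frac12\int_{I_j}\big(|a-\bar a_j|^2+\operatorname{div}a\big)dt\Big\}.$$
Under $\tilde{\mathbb E}$, the piecewise linear path solves
$$w_{t_{j+1}}-w_{t_j}=\int_{I_j}a(t,w_t)\,dt+\tilde B_{t_{j+1}}-\tilde B_{t_j}$$
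for a Brownian motion $\tilde B$.

The product is bounded by a constant depending only on $L,T,q$. By Gronwall's inequality, $w$ converges uniformly, path by path, to the solution of $dW=a\,dt+d\tilde B$. Piecewise continuity of $a$ and $\nabla a$ then gives
$$\sum_j\int_{I_j}|a-\bar a_j|^2dt\to0,\qquad \sum_j\operatorname{tr}M_j-\frac12\int_0^T\operatorname{div}a\,dt\to0 .$$
Since $-\log\det(I-M_j)=\operatorname{tr}M_j+O(\eta_j^2)$, the product tends to $1$. Bounded convergence completes the proof. ∎

### A.3 Proof of Lemma 3

We use logarithmic convexity (Agmon and Nirenberg, 1967) with a Gaussian weight, as in Poon (1996). It suffices to prove the claim on each interval $[t_0,t_0+\tau]$, for a small $\tau$ independent of $t_0$.

Solve the matrix equation
$$M'=KM+\tfrac12M^{-\top},\qquad M_{t_0}=\sqrt\tau\, I .$$
Then $\Sigma=MM^\top$ solves $\Sigma'=K\Sigma+\Sigma K^\top+I$. Its eigenvalues stay between two positive constant multiples of $\tau$, so $M$ exists and is invertible on the whole interval.

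Put $v(t,y)=H(t,M_ty)$. For small $\tau$, the functions $v$, $\partial_tv$, $\nabla v$, and $\nabla^2v$ are $O(e^{|y|^2/8})$. We work in $L^2$ of the standard Gaussian measure $\gamma$. With $A=M^{-1}M^{-\top}$, the equation becomes
$$\partial_tv=\mathcal Av+r,\qquad \mathcal Av=-\tfrac12\operatorname{tr}(A\nabla^2v)+\tfrac12Ay\cdot\nabla v,\qquad r=-g\cdot M^{-\top}\nabla v .$$

The operator $\mathcal A$ is symmetric. Put
$$m=\|v\|^2,\qquad D=\langle\mathcal Av,v\rangle=\tfrac12\int A\nabla v\cdot\nabla v\,d\gamma .$$
With constants that may depend on $\tau$,
$$\|r\|^2\le CD,\qquad m'=2D+2\langle r,v\rangle,\qquad D'\ge2\langle\mathcal Av,\mathcal Av+r\rangle-CD .$$
The derivative of $D$ is justified by symmetry and difference quotients, since $\mathcal Av$ and $\partial_tv$ are continuous in $L^2(\gamma)$.

First, $m'\ge-Cm$. So if $m$ is positive at one time, it is positive at all later times.

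Second, where $m>0$, the ratio $R=D/m$ satisfies
$$R'\ge\frac2m\langle\mathcal Av-Rv,\ \mathcal Av-Rv+r\rangle-CR\ge-\frac{\|r\|^2}{2m}-CR\ge-C'R .$$
Suppose $m(t_1)>0$. On the maximal interval ending at $t_1$ on which $m>0$, we get $R\le e^{C'\tau}R(t_1)$. Thus $(\log m)'\le2R+C\sqrt R$ is bounded above there, and $m$ cannot reach zero as time decreases.

Hence $m$ is everywhere positive or identically zero on the interval. ∎

### A.4 Proof of Proposition 1

In each example the observed process starts at $0$. In (a)–(c), write $\mathbf B=(B',B)$.

**(a)** Let
$$A=\begin{pmatrix}-1&0\\1&-1\end{pmatrix}.$$
The first DGP is $dO=AO\,dt+d\mathbf B$. The second is
$$dO=\{(A-I)O+U_t\}\,dt+d\mathbf B,\qquad U=O'+G .$$
Here $O'$ is a copy of the first process, and $G$ is the stationary Ornstein–Uhlenbeck process with drift matrix $A$ and noise covariance $-A-A^\top$, which is positive definite. The processes $O',G,\mathbf B$ are independent.

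The covariance of $G$ is $k(r,r')=e^{A(r-r')}$ for $r\ge r'$, with $k(r,r')=k(r',r)^\top$ otherwise.

Both DGPs solve $dO=(A-I)O\,dt+dM$. In the first, $M=\mathbf B+\int_0^\cdot O\,dt$. In the second, $M=\mathbf B+\int_0^\cdot U\,dt$. In the first DGP,
$$\mathbb E[O_r\mathbf B_s^\top]=\int_0^{r\wedge s}e^{A(r-r')}dr' .$$
It follows that both versions of $M$ are centered Gaussian with covariance
$$(t\wedge s)I+\int_0^t\!\int_0^s\big\{\mathbb E[O'_rO_{r'}'^\top]+k(r,r')\big\}\,dr'dr .$$
The observed laws therefore agree. Under the plan $w\equiv1$, the mean outcomes are $1-e^{-T}$ and $(1-e^{-2T})/2$, which differ.

Neither DGP has feedback. The paths of $U$ have Lévy's modulus of continuity, and the corresponding norm has Gaussian tails by Fernique's theorem. So all assumptions hold with any $\alpha<1/2$.

**(b)** In the first DGP, $a=b=U\sim\mathcal N(0,1)$. In the second, there is no latent variable and
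$$a=b=\frac{W_t+Y_t}{1+2t}.$$
This expression is $\mathbb E[U\mid\bar O_t]$ in the first DGP, so the observed laws agree by the innovations theorem. Under $w\equiv1$, the mean outcomes are $0$ and $\sqrt{1+2T}-1$.

**(c)** Choose smooth functions $k$ and $g$, supported in $(0,T/2)$ and $(T/2,T)$ respectively, with $\int k^2=\int g=1$. Let $U,U'$ be independent standard normal variables. Both DGPs have $a=k(t)U$. Their state drifts are
$$g(t)\,U\qquad\text{and}\qquad g(t)\Big\{\frac{U'}{\sqrt2}-\frac12\int_0^{T/2}k'(s)W_s\,ds\Big\}.$$
Given $W$, the coefficient of $g$ has law $\mathcal N(\frac12\int k\,dW,\frac12)$ in both DGPs, so the observed laws agree. The mean outcomes under $w$ are $0$ and $-\frac12\int k'w$. They differ for $w=k'$.

**(d)** Let $W$ switch between $0$ and $1$ at unit rates, and let $\mathsf J$ be rotation of $\mathbb R^2$ by a right angle. The first DGP has $b=v\mathsf Jx$. Put
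$$h_\pm(t,x)=1\pm\frac1{2(T+1-t)}\exp\Big\{-\frac{|x|^2}{2(T+1-t)}\Big\}.$$
The second DGP has two types, with probabilities $h_\pm(0,0)/2$ and drifts $v\mathsf Jx+\nabla\log h_\pm$. Both DGPs belong to $\mathcal M$.

The functions $h_\pm$ are radial and solve $\partial_th+\frac12\Delta h=0$. Under any plan, each type therefore has density $h_\pm(T,X_T)/h_\pm(0,0)$ relative to the first DGP. Since $(h_++h_-)/2=1$, the two DGPs agree under every single plan and have the same observed law.

In the first DGP, the constant plans satisfy $X^1_t-X^0_t=\int_0^t\mathsf JX^1_s\,ds$. Also $(X^0_t,X^1_t)$ is a nondegenerate Gaussian vector in $\mathbb R^4$ for $t>0$.

If the joint laws agreed, the same integral identity would hold in the second DGP. This would force $\nabla\log h_\pm(t,X_t^1)=\nabla\log h_\pm(t,X_t^0)$. These gradients are radial and nonzero away from the origin, so $X^0_t$ and $X^1_t$ would be almost surely collinear. This contradicts nondegeneracy. ∎
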